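# Faster Minimum Cut Computation for Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parvaresh and Etkin showed that the cut-set function of an $n$-node relay network with independent inputs and conditionally independent outputs is submodular. Its minimum can therefore be found with $O(n^5)$ cut evaluations, or $\tilde O(n^2)$ with later general algorithms. We prove a stronger property under the same assumptions: the increments of the function along any ordering of the nodes form a flow on the forward links. Given the link capacities, this lets us find a cut within a factor $1+\varepsilon$ of the minimum with $O(\alpha n\varepsilon^{-2}\log(n/\varepsilon))$ evaluations. Here $\alpha$ bounds the ratio between the total link capacity of a minimum cut and its value. It is constant for networks of bounded degree, at any signal-to-noise ratio, and for Gaussian networks of any topology whose minimum cut is bounded. For Gaussian networks of either kind and fixed $\varepsilon$, the cost falls from about $n^{\omega+1}$ to $n^{\omega+o(1)}$ arithmetic operations, up to logarithms of the range of link capacities, where $\omega$ is the matrix multiplication exponent.

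For every Avestimehr–Diggavi–Tse network with $q$ signal levels, we give a randomized algorithm that computes the exact capacity in $\tilde O(n^\omega q)$ field operations. We also show that the Gaussian cut-set bound with correlated inputs is NP-hard to compute.

## I. Introduction

In a relay network a source communicates with a destination through intermediate nodes. For several standard models, the largest reliable rate is governed by a minimum cut. This is exactly true for wireless erasure networks [3] and for the deterministic model of Avestimehr, Diggavi and Tse (ADT) [2]. For Gaussian networks it is true up to a gap linear in the number $n$ of nodes [2], [4]. In each case one has to compute
$$
C=\min_\Omega F(\Omega),\qquad F(\Omega)=I(\mathbf X_\Omega;\mathbf Y_{\Omega^c}\mid \mathbf X_{\Omega^c}),
$$
where the inputs are independent and $\Omega$ ranges over the exponentially many sets that contain the source but not the destination.

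Parvaresh and Etkin [1, Theorem 1] proved that $F$ is submodular whenever the outputs are independent given the inputs. Raja and Viswanath [5] obtained the layered case at the same time. With Orlin's algorithm [6], this gives $C$ after $O(n^5)$ evaluations of $F$.

General submodular minimization has since been improved to $\tilde O(n^2)$ evaluations [7], [8]. In the cutting plane method of [7], the evaluations come in $\tilde O(n)$ chains of nested cuts. In the Gaussian model a whole chain costs one Cholesky factorization, so the total is $\tilde O(n^{\omega+1})$ operations. Faster methods are known in two other settings. Axelrod, Liu and Sidford [9] use $\tilde O(n/\varepsilon^2)$ evaluations, but their error is $\varepsilon\max F$, and $\max F$ can be of order $nC$ even in a line network. Axiotis et al. [10] use maximum flow to minimize a sum of submodular functions with small supports. The log-determinant $F$ does not come with such a decomposition, even when the network is sparse.

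In this work we strengthen the theorem of [1] and use the stronger form to minimize $F$ faster. Give each link the capacity that it has when all other inputs are known. We show that, for any ordering of the nodes, the increments of $F$ are the net outflows of a flow that respects these capacities and *uses only forward links* (Theorem 1). As a result, $O(\alpha\varepsilon^{-2}\log(n/\varepsilon))$ chains suffice to approximate $C$ within a factor $1+\varepsilon$ (Theorem 4). The parameter $\alpha$ is the factor by which adding up link capacities overestimates one minimum cut. It is at most $2\Delta^2$ for networks of degree $\Delta$, and at most $(2^C-1)/(C\ln 2)$ for every Gaussian network. For fixed $\alpha$ and $\varepsilon$ we thus save a factor of about $n$ over [7], and the Gaussian minimum cut costs roughly as much as one dense determinant.

For the ADT model we obtain an exact result with no condition on $\alpha$. Earlier algorithms use augmenting paths [11], [12] or matroid methods [13] on layered networks. Kim et al. [14] express the capacity as the generic rank of a system matrix, which dense elimination evaluates in $O((nq)^\omega)$ operations for $q$ signal levels. All these bounds are superlinear in $q$ when $C$ is of order $q$. We show that Toeplitz relay blocks already attain the generic rank, and derive a randomized algorithm with $\tilde O(n^\omega q)$ field operations for arbitrary topologies (Theorem 3).

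An example in [1] shows that submodularity can fail for correlated inputs. It leaves open whether the cut-set bound, which maximizes over all input distributions, can be computed efficiently in some other way. We prove that for Gaussian networks it cannot, unless P = NP (Theorem 2).

Our general algorithm is an instance of dual averaging [15], also called follow-the-regularized-leader, applied to the Lovász extension of $F$. As in [10], a graph serves as a preconditioner. The new ingredient is the forward flow property, which makes one fixed graph sufficient for all rounds. The ADT algorithm combines the algebraic viewpoint of [14] with a rank formula going back to Lovász [16] and the classical reduction of block Toeplitz systems to approximant bases [17].

The general algorithm has limits that the method of [1] does not have. Its cost is polynomial in $1/\varepsilon$, and it gives no gain once $\alpha/\varepsilon^2$ reaches $n$, as can happen in dense networks of high rate. We do not improve the gap to capacity or the power optimization results of [1].

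Section II fixes notation. Section III proves the flow property and the hardness result. Section IV treats the three network models, and Section V presents and analyzes the general algorithm.

## II. Notation

The node set is $\mathcal V$, with $|\mathcal V|=n\ge3$, source $s$ and destination $d$. Node $i$ sends $X_i$ and receives $Y_i$, and $\mathbf X_A=(X_i)_{i\in A}$. The function $F$ is defined on all subsets of $\mathcal V$. A *cut* is a subset that contains $s$ and not $d$.

Except in Theorem 2, the $X_i$ are independent and the $Y_j$ are independent given $\mathbf X_{\mathcal V}$. The set $\mathcal E$ consists of $m$ *links* $(i,j)$ with $i\ne j$. The law of $Y_j$ given $\mathbf X_{\mathcal V}$ depends only on $X_j$ and the $X_i$ with $(i,j)\in\mathcal E$. The *link capacities*
$$
w_{ij}=I(X_i;Y_j\mid \mathbf X_{\mathcal V\setminus\{i\}})
$$
are assumed finite, and they vanish outside $\mathcal E$. Put $w(\Omega)=\sum_{i\in\Omega,\,j\notin\Omega}w_{ij}$. We call a number $\alpha\ge1$ *admissible* if some minimum cut $\Omega^*$ satisfies
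$$
w(\Omega^*)\le\alpha F(\Omega^*).
$$

A *chain* is the family of proper nonempty prefixes of an ordering of $\mathcal V$ that starts with $s$ and ends with $d$. We write $g(A)=\sum_{i\in A}g_i$ and $z^+=\max\{z,0\}$. The symbol $\log$ means base two, and $\tilde O$ hides polylogarithmic factors. We fix $\omega>2$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Arithmetic, rounding and logarithms of real numbers have unit cost.

## III. Flow property of cut-set function

Submodularity, together with the inequality $F\le w$, implies that the increments of $F$ along an ordering can be routed on the links. The next theorem shows that links pointing backward in the ordering are never needed.

**Theorem 1.** *Number the nodes $1,\dots,n$ in any order, and let $g_k=F(\{1,\dots,k\})-F(\{1,\dots,k-1\})$. Then for every $A\subseteq\mathcal V$,*
$$
g(A)\le\min\Big\{F(A),\ \sum_{i\in A,\ j\notin A,\ i<j}w_{ij}\Big\}.\tag{1}
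$$
*Consequently there are numbers $0\le f_{ij}\le w_{ij}$, defined for $i<j$, such that*
$$
g_k=\sum_{j>k}f_{kj}-\sum_{i<k}f_{ik}\qquad\text{for all }k.\tag{2}
$$

*Proof.* We use two monotonicity facts. First, independence of the inputs gives
$$
I(X_i;\mathbf Y_B\mid\mathbf X_D)\le I(X_i;\mathbf Y_B\mid\mathbf X_{D'}),\qquad D\subseteq D',\ i\notin D'.\tag{3}
$$
Second, for $B\subseteq B'$ and $j\notin B'$,
$$
\begin{aligned}
I(\mathbf X_D;Y_j\mid\mathbf X_{D^c},\mathbf Y_{B'})
&\le I(\mathbf X_D,\mathbf Y_{B'\setminus B};Y_j\mid\mathbf X_{D^c},\mathbf Y_B)\\
&=I(\mathbf X_D;Y_j\mid\mathbf X_{D^c},\mathbf Y_B),
\end{aligned}\tag{4}
$$
where the equality is conditional independence of the outputs. Apply (3) with $D'=\mathcal V\setminus\{i\}$, then the chain rule, then (4). This yields
$$
I(X_i;\mathbf Y_B\mid\mathbf X_D)\le\sum_{j\in B}w_{ij},\qquad i\notin B\cup D.\tag{5}
$$
In particular, all quantities below are finite.

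For $B\subseteq\mathcal V$ let $B_{>j}=\{k\in B:k>j\}$. For $j\in B$ and $i<j$ define
$$
a^B_{ij}=I(X_i;Y_j\mid\mathbf X_{>i},\mathbf Y_{B_{>j}}).
$$
By the chain rule, the row and column sums of this array are
$$
\mathrm{out}^B_i=I(X_i;\mathbf Y_{B_{>i}}\mid\mathbf X_{>i}),\qquad
\mathrm{in}^B_j=I(\mathbf X_{<j};Y_j\mid\mathbf X_{\ge j},\mathbf Y_{B_{>j}}).
$$
The chain rule also gives $F(\{1,\dots,k\})=\sum_{i\le k<j}a^{\mathcal V}_{ij}$. Hence $g_k=\mathrm{out}^{\mathcal V}_k-\mathrm{in}^{\mathcal V}_k$ and $g(\mathcal V)=0$. Taking $B=A^c$, we obtain
$$
g(A)=\sum_{j\in B}\big(\mathrm{in}^{\mathcal V}_j-\mathrm{out}^{\mathcal V}_j\big)
\overset{(a)}{\le}\sum_{j\in B}\big(\mathrm{in}^B_j-\mathrm{out}^B_j\big)
\overset{(b)}{=}\sum_{i\in A}\mathrm{out}^B_i .
$$
Step (a) uses (4) for the first term, and for the second the fact that discarding outputs cannot increase mutual information. Step (b) holds because $\sum_{j\in B}\mathrm{in}^B_j=\sum_{i\in\mathcal V}\mathrm{out}^B_i$.

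For $i\in A$, (3) gives $\mathrm{out}^B_i\le I(X_i;\mathbf Y_B\mid\mathbf X_{A_{>i}},\mathbf X_B)$, and these bounds add up to $F(A)$. Also, (5) gives $\mathrm{out}^B_i\le\sum_{j\in B_{>i}}w_{ij}$. This proves (1).

Gale's theorem [18] states that a vector $g$ with $g(\mathcal V)=0$ is the net outflow of a feasible flow in a capacitated directed graph if and only if $g(A)$ is at most the capacity leaving $A$, for every $A$. Applying it to the forward links gives (2). ∎

**Remark 1.** Theorem 1 contains [1, Theorem 1]. Given $A\subseteq B$ and $v\notin B$, list $A$ first, then $B\setminus A$, then $v$. The bound $g(A\cup\{v\})\le F(A\cup\{v\})$ becomes $F(B\cup\{v\})-F(B)\le F(A\cup\{v\})-F(A)$. Listing $\Omega$ first shows that $F(\Omega)\le w(\Omega)$.

We also need a comparison in the opposite direction.

**Lemma 1.** *Every link $(i,j)$ from $\Omega$ to $\Omega^c$ satisfies $w_{ij}\le F(\Omega)$. If each node belongs to at most $\Delta\ge1$ such links, then $w(\Omega)\le2\Delta^2F(\Omega)$.*

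*Proof.* Say that two distinct crossing links $(i,j)$ and $(i',j')$ conflict if $(i,j')$ or $(i',j)$ is a link. In particular, links with a common endpoint conflict. Let $M$ be a conflict-free set of crossing links, with tails $A$ and heads $B$. Given $\mathbf X_{A^c}$, the pairs $(X_i,Y_j)$ for $(i,j)\in M$ are independent. Therefore
$$
F(\Omega)\ge I(\mathbf X_\Omega;\mathbf Y_B\mid\mathbf X_{\Omega^c})
\ge I(\mathbf X_A;\mathbf Y_B\mid\mathbf X_{A^c})=\sum_{(i,j)\in M}w_{ij},
$$
where the second inequality is the chain rule. A single link gives the first claim. Each crossing link conflicts with fewer than $2\Delta^2$ others, so greedy coloring divides the crossing links into at most $2\Delta^2$ conflict-free sets. Summing over these sets gives the second claim. ∎

Next we show that independence of the inputs is needed for tractability. In a Gaussian network, $Y_j=\sum_i h_{ij}X_i+Z_j$, where the $Z_j$ are independent $\mathcal{CN}(0,1)$ noises. The *cut-set bound* $\overline C$ is the supremum of $\min_\Omega F(\Omega)$ over all joint input laws with $E|X_i|^2\le1$.

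**Theorem 2.** *Unless P = NP, no algorithm approximates $\overline C$ within a factor $1+\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. This holds even for Gaussian networks with complex rational gains and $\overline C\le1$.*

*Proof.* Deciding whether a graph $\Gamma_0$ of maximum degree four is 3-colorable is NP-complete [19]. Form a graph $\Gamma$ from three copies of $\Gamma_0$ by joining the three copies of each vertex in a triangle. It has maximum degree at most six. Let $k$ be its number of edges, and let $\deg(I)$ be the degree sum of a vertex set $I$.

If $\Gamma_0$ is 3-colorable, the three cyclic shifts of a coloring partition $\Gamma$ into three independent sets. Otherwise every independent set $I$ misses one of the joining triangles. It meets each of the others at most once, and the vertices of such a triangle have equal degrees. So in this case $\deg(I)\le 2k/3-1$.

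The network has nodes $s$ and $d$ and, for every edge $e=\{a,b\}$ of $\Gamma$, three relays $(a,e)$, $(b,e)$ and $r_e$. Put $h=1/(6k)$. The nonzero gains are:

- $(1+\sqrt{-1})h$ from $s$ to each $(a,e)$;
- $h$ from $(a,e)$ to $r_e$;
- $1$ from each $r_e$ to $d$;
- $1$ from $(a,e)$ to $(a,e')$, for all distinct edges $e,e'$ at $a$.

For a vertex set $I$, let $\Omega_I$ be the cut whose complement consists of $d$, all the $r_e$, and the $(a,e)$ with $a\in I$. For any cut let
$$
v(\Omega)=\sum_{j\notin\Omega}E\,\mathrm{Var}\Big(\sum_i h_{ij}X_i\ \Big|\ \mathbf X_{\Omega^c}\Big).
$$
We measure information in nats in this proof. The maximum entropy bound and $\ln(1+x)\le x$ give $F\le v$ for every input law. In particular, $\overline C\le4kh^2$ by the cut $\Omega_\emptyset$, which is less than one bit. For jointly Gaussian inputs we also have $F\ge\ln(1+v)$, because $\det(\mathrm{Id}+Q)\ge1+\operatorname{tr}Q$ for $Q\succeq0$.

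Suppose $\Gamma_0$ is 3-colorable, and fix any input law. For $e=\{a,b\}$, let $X,X'$ be the inputs of $(a,e),(b,e)$, and put $\rho=|E X\overline{X'}|$. If $I$ contains neither endpoint, the three relays of $e$ contribute at most $h^2(2+2\rho)$ to $v(\Omega_I)$. If it contains exactly one, they contribute at most $h^2(2+1-\rho^2)$, since $E|X-(E X\overline{X'})X'|^2\le1-\rho^2$, and symmetrically. Node $d$ contributes nothing. Averaged over the three independent sets, each edge contributes at most
$$
h^2\Big(\tfrac13(2+2\rho)+\tfrac23(3-\rho^2)\Big)\le\tfrac{17}6h^2 .
$$
Thus $\overline C\le\frac{17}6kh^2$.

Suppose now that $\Gamma_0$ is not 3-colorable. Use circularly symmetric Gaussian inputs of unit variance, with correlation $1/2$ within each pair $(a,e),(b,e)$ and no other correlation. The covariance matrix dominates $\frac12\mathrm{Id}$, and so does every conditional covariance matrix. Hence a cut with an outgoing link of gain $1$ has $v\ge1/2$. Every other cut is of the form $\Omega_I$.

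An edge with zero, one or two endpoints in $I$ contributes $3h^2$, $\frac{11}4h^2$ or $4h^2$, respectively. If $e(I)$ edges lie inside $I$, it follows that
$$
v(\Omega_I)=h^2\Big(3k-\tfrac14\deg(I)+\tfrac32e(I)\Big).
$$
Deleting from $I$ a vertex that has a neighbor in $I$ does not increase this expression, since degrees are at most six. Its minimum is therefore attained at an independent set. So every cut has $v\ge v_0:=h^2(\frac{17}6k+\frac14)$, where $v_0\le3kh^2<1/2$. Hence
$$
\overline C\ge v_0-\tfrac12v_0^2\ge h^2\big(\tfrac{17}6k+\tfrac18\big).
$$
The two cases differ by a factor of at least $1+3/(68k)$, which proves the theorem. ∎

## IV. Wireless network models

For the ADT model we give a direct exact algorithm. For the Gaussian and erasure models we bound the two quantities that determine the cost of the algorithm in Section V, namely $\alpha$ and the time to evaluate a chain.

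### A. Deterministic model (ADT)

Here the signals lie in $\mathbb F_p^q$, and $\mathbf Y_j=\sum_i\mathbf S^{q-n_{ij}}\mathbf X_i$, where $\mathbf S$ is the $q\times q$ down-shift matrix and $0\le n_{ij}\le q$. Let $\Lambda_\Omega$ be the transfer matrix from $\Omega$ to $\Omega^c$. The capacity, in symbols of $\mathbb F_p$, is $C=\min_\Omega\operatorname{rank}\Lambda_\Omega$ [2].

We use a known result on polynomial matrices. The degree of a polynomial vector is the largest degree of its entries.

**Proposition 1** ([17]). *Let $\mathbb K$ be a field and let $Q$ be an $r\times 2r$ matrix over $\mathbb K[t]$. In $\tilde O(r^\omega\sigma)$ field operations one can compute a basis $b_1,\dots,b_{2r}$ of the $\mathbb K[t]$-module $\{b:Qb\equiv0 \bmod t^\sigma\}$ such that $\deg\sum_kc_kb_k=\max_k(\deg c_k+\deg b_k)$ for all polynomials $c_k$.*

The next lemma is a form of the rank formula of Lovász [16]. We include its short proof.

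**Lemma 2.** *Let $A$ be a matrix and $u_\ell,v_\ell$ finitely many vectors over a field, and let $y_\ell$ be indeterminates. There is a set $J$ of indices such that*
$$
\operatorname{rank}\Big(A+\sum_\ell y_\ell u_\ell v_\ell^T\Big)=\operatorname{rank}\begin{pmatrix}A&U\\V^T&0\end{pmatrix},
$$
*where $U$ has columns $u_\ell$ for $\ell\in J$, and $V$ has columns $v_\ell$ for $\ell\notin J$.*

*Proof.* Consider one term $yuv^T$, and let $r=\operatorname{rank}A$. Setting $y=0$ shows that $A+yuv^T$ has rank at least $r$. If $u$ lies in the column space of $A$, its rank is $r$, which is also the rank obtained by appending the column $u$ to $A$. If $v^T$ lies in the row space, the same holds with the row $v^T$ appended. Otherwise some $x$ has $Ax=0$ and $v^Tx\ne0$. Then the column space of $A+yuv^T$ contains $u$, and so equals that of $(A\ \ u)$.

In general, apply this to one term over the field generated by the other indeterminates. The bordered matrix has the same form with one term fewer, once the remaining vectors are padded with zeros. Induction completes the proof. ∎

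**Theorem 3.** *Let $0<\delta<1$, and let $\mathbb K$ be a finite extension of $\mathbb F_p$ with at least $nq/\delta$ elements. For every ADT network, a randomized algorithm using $\tilde O(n^\omega q)$ operations in $\mathbb K$ returns an integer that never exceeds $C$ and equals $C$ with probability at least $1-\delta$.*

*Proof.* Form a matrix $M$ with block rows $j\ne s$ and block columns $i\ne d$. For $i\ne j$, block $(j,i)$ is $\mathbf S^{q-n_{ij}}$. For a relay $i$, block $(i,i)$ is a $q\times q$ Toeplitz matrix $G_i$ whose $2q-1$ diagonals take independent uniform values in $\mathbb K$. The algorithm returns $\operatorname{rank}M-(n-2)q$.

Given a cut $\Omega$, delete the block rows of the relays in $\Omega$ and the block columns of the relays outside $\Omega$. This removes $(n-2)q$ rows and columns in total and leaves $\Lambda_\Omega$, whose rank is unchanged by the field extension. Hence the output is at most $C$.

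For the reverse inequality, choose $2q-1$ distinct nonzero elements $\lambda\in\mathbb K$, and put $u(\lambda)=(1,\lambda,\dots,\lambda^{q-1})^T$. Each matrix $u(\lambda)u(\lambda^{-1})^T$ is Toeplitz. Substitute
$$
G_i=\sum_\lambda y_{i,\lambda}\,u(\lambda)u(\lambda^{-1})^T
$$
with indeterminates $y_{i,\lambda}$, and apply Lemma 2. Each pair $(i,\lambda)$ contributes either a border column supported on block row $i$ or a border row supported on block column $i$. Every relay has at least $q$ contributions of one type. Keep $q$ of these and delete the rest, which cannot raise the rank.

Let $\Omega$ consist of $s$ and the relays for which columns were kept. By the Vandermonde determinant, the kept columns span all coordinates in the block rows of $\Omega\setminus\{s\}$. Likewise, the kept rows span all coordinates in the block columns of $\Omega^c\setminus\{d\}$. Elimination shows that the remaining matrix has rank
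$$
(n-2)q+\operatorname{rank}\Lambda_\Omega\ge(n-2)q+C.
$$
So some minor of $M$ of order $(n-2)q+C$ is a nonzero polynomial in the diagonal values of the $G_i$. Its degree is at most $nq$. By the Schwartz–Zippel lemma it vanishes with probability at most $nq/|\mathbb K|\le\delta$.

It remains to compute the rank. Identify $\mathbb K^q$ with the polynomials of degree less than $q$. Every block of $M$ is a Toeplitz matrix $(\tau_{a-b})_{0\le a,b<q}$. Replace it by the polynomial $\sum_{|k|<q}\tau_kt^{q+k}$, and call the resulting $(n-1)\times(n-1)$ matrix $P(t)$. The entries of $Mx$ are the coefficients of $t^q,\dots,t^{2q-1}$ in $P(t)x(t)$. Therefore $\ker M$ is isomorphic to the space of pairs $(x,y)$ of degree less than $q$ that satisfy
$$
P(t)x(t)-y(t)\equiv0\pmod{t^{2q}}.
$$
Apply Proposition 1 with $Q=(P\ \ {-\mathrm{Id}})$ and $\sigma=2q$. The degree property of the basis gives $\dim\ker M=\sum_k(q-\deg b_k)^+$. Since $M$ has $(n-1)q$ columns, the output is $q-\sum_k(q-\deg b_k)^+$. ∎

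### B. Gaussian relay network

As in [1], take independent $\mathcal{CN}(0,1)$ inputs. Let $H$ be the gain matrix and $H_\Omega$ its submatrix from $\Omega$ to $\Omega^c$. Then
$$
F(\Omega)=\log\det(\mathrm{Id}+H_\Omega H_\Omega^\dagger),\qquad w_{ij}=\log(1+|h_{ij}|^2).
$$
The capacity lies between $C-n$ and $C+n$; see [1, Section IV-B]. We write $\|H\|$ for the spectral norm.

**Lemma 3.** *A chain can be evaluated in $O(n^\omega)$ operations. The number $\kappa/\ln(1+\kappa)$ is admissible for every positive $\kappa\ge\min\{\|H\|^2,\,2^C-1\}$.*

*Proof.* The covariance matrix of $\mathbf X_{\Omega^c}$ is the identity, and that of $\mathbf Y_{\Omega^c}$ given $\mathbf X_{\Omega^c}$ is $\mathrm{Id}+H_\Omega H_\Omega^\dagger$. So their joint covariance matrix has determinant $2^{F(\Omega)}$. List the pairs $(X_i,Y_i)$, $i\ne s$, in the reverse of the given ordering. The required determinants are then leading principal minors of one positive definite matrix of order $2n-2$. They are all products of pivots of its triangular factorization, which recursive block elimination computes in $O(n^\omega)$ operations [20].

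Let $\mu_1,\mu_2,\dots$ be the eigenvalues of $H_{\Omega^*}H_{\Omega^*}^\dagger$ for a minimum cut $\Omega^*$. Each is at most $\|H\|^2$. Each is also at most $2^C-1$, since $\prod_k(1+\mu_k)=2^C$. As $x/\ln(1+x)$ is increasing,
$$
w(\Omega^*)\le\frac1{\ln2}\sum_k\mu_k\le\frac{\kappa}{\ln(1+\kappa)}\sum_k\log(1+\mu_k)=\frac{\kappa}{\ln(1+\kappa)}\,C .
$$
∎

### C. Wireless erasure network

Each node broadcasts a uniform bit, and link $(i,j)$ erases it independently with probability $\epsilon_{ij}$. Then $w_{ij}=1-\epsilon_{ij}$ and $F(\Omega)=\sum_{i\in\Omega}(1-\prod_{j\notin\Omega}\epsilon_{ij})$, and $C$ is the capacity [1], [3].

**Lemma 4.** *A chain can be evaluated in $O(m+n)$ operations, and $1+\max_i\sum_jw_{ij}$ is admissible.*

*Proof.* Move the nodes into $\Omega^c$ in reverse order, maintaining one product for each sender. Each link causes one update. For the second claim, fix $i\in\Omega$ and let $x=\sum_{j\notin\Omega}w_{ij}$. Then $1-\prod_{j\notin\Omega}\epsilon_{ij}\ge1-e^{-x}\ge x/(1+x)$. Sum over $i\in\Omega$. ∎

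## V. Algorithm and running time

We return to a general network whose link capacities are given. If no path of positive-capacity links leads from $s$ to $d$, the nodes reachable from $s$ form a cut with $F\le w=0$, and we are done. Otherwise let $c>0$ be the largest bottleneck capacity of such a path. Every cut is crossed by this path, so $c\le C$ by Lemma 1. Put $W=\sum_{e\in\mathcal E}w_e$, and let $\beta=2W/c$ measure the range of the link capacities. Lemma 1 also shows that $m$ is admissible, so we may assume $\alpha\le m$.

### A. Description of the algorithm

Fix $0<\varepsilon\le1$ and set $\eta=\varepsilon/8$ and $N=\lceil n\beta/\eta^2\rceil$. Starting from $\zeta_0=1$, define
$$
\zeta_{k+1}=\lceil(1-\eta)N\zeta_k\rceil/N,
$$
and stop at the first index $K$ with $\zeta_K\le\eta/n$. For $k<K$ we have $1/N\le\eta\zeta_k/2$, and hence
$$
(1-\eta)\zeta_k\le\zeta_{k+1}\le(1-\eta/2)\zeta_k .
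$$
Thus $K=O(\varepsilon^{-1}\log(n/\varepsilon))$. Let $\mathcal Z=\{-1/N,\zeta_1,\dots,\zeta_K\}$. For $z\in[0,1]$, let $\zeta(z)$ be the largest element of $\mathcal Z$ that is strictly less than $z$. Then
$$
\zeta(z)\ge-1/N\ \text{ always},\qquad \zeta(z)\ge(1-\eta)z\ \text{ if }z>\eta/n.\tag{6}
$$

A tilde denotes rounding up to a multiple of $\gamma=\eta c/n^2$, applied to each coordinate. Let
$$
\mathcal U=\{u\in[0,1]^{\mathcal V}:u_s=1,\ u_d=0\},
$$
and write $z_e(u)=u_i-u_j$ for $e=(i,j)$. Define the convex penalty
$$
\Phi(u)=\sum_{e\in\mathcal E}\tilde w_e\sum_{\zeta\in\mathcal Z}\big(z_e(u)-\zeta\big)^+ .
$$

**Algorithm 1 (Minimum cut).** Set $b=0$ and $T=\lceil(2K+5)\alpha/\eta\rceil$. Repeat the following steps $T$ times.

1. Find a minimizer $u$ of $\Phi(u)+\langle b,u\rangle$ over $\mathcal U$.
2. Order the nodes by nonincreasing $u_i$, with $s$ first and $d$ last. Evaluate $F$ on this chain, and form the vector $g$ of Theorem 1.
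3. Replace $b$ by $b+\tilde g$.

Return the best cut evaluated.

### B. Analysis

Step 1 makes no use of $F$. We solve it with the following result.

**Proposition 2** ([21, Theorem 1.1], [22]). *Consider a directed graph with $M$ arcs whose capacities and costs are integers of absolute value at most $L$, where $L\ge2$. With high probability, a minimum-cost circulation and optimal dual potentials can be found in time $M^{1+o(1)}\log^2L$.*

The potentials come from one shortest path computation in the residual graph.

**Lemma 5.** *With high probability, Step 1 takes time $((m+n)/\varepsilon)^{1+o(1)}\log^2\beta$.*

*Proof.* The linear programming dual of minimum-cost circulation is the minimization of
$$
\sum_{a=(i,j)}\mathrm{cap}_a\,(u_i-u_j-\mathrm{cost}_a)^+ ,
$$
where an arc of infinite capacity imposes the constraint $u_i-u_j\le\mathrm{cost}_a$. The penalty $\Phi$ has this form, with $m(K+1)$ arcs. On $\mathcal U$, the term $b_iu_i$ equals $b_i(u_i-u_d)^+$ if $b_i\ge0$, and equals $b_i+|b_i|(u_s-u_i)^+$ otherwise.

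Up to a common shift of all potentials, $\mathcal U$ is described by infinite-capacity arcs: $(s,d)$ of cost $1$, $(d,s)$ of cost $-1$, and $(d,i)$ and $(i,s)$ of cost $0$ for each relay $i$. These arcs contain no negative cycle. Their capacities may therefore be replaced by any number larger than the sum of the finite ones.

Multiply the costs by $N$ and divide the capacities by $\gamma$. All data become integers. They are bounded by a polynomial in $n\beta/\varepsilon$, because (2) gives $\|g\|_1\le2W$ in each round. Now apply Proposition 2. ∎

Let $J_t(u)=\Phi(u)+\langle b,u\rangle$, with $b$ as it stands after $t$ rounds, and let $J_t^*=\min_{\mathcal U}J_t$. Let $\hat F$ be the value of the returned cut. The next lemma is where the flow property is used.

**Lemma 6.** *For every round $t$, $\ J_t^*\ge J_{t-1}^*+(1-\eta)^2\hat F-2\eta c$.*

*Proof.* Let $u$ and $g$ be the vectors of round $t$. Let $\mathcal E_+=\{e:z_e(u)\ge0\}$, and put $\xi_e=\zeta(z_e(u))$ for $e\in\mathcal E_+$. Consider
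$$
\Psi(v)=J_{t-1}(v)-\sum_{e\in\mathcal E_+}\tilde w_e\big(\xi_e-z_e(v)\big)^+ .
$$
Each subtracted term pairs with a term of $\Phi$, and $(z-\xi)^+-(\xi-z)^+=z-\xi$. So $\Psi$ is convex. It agrees with $J_{t-1}$ near $u$, because $\xi_e<z_e(u)$. Thus $u$ is a local, and hence global, minimizer of $\Psi$ on $\mathcal U$. For all $v\in\mathcal U$ this gives
$$
J_{t-1}(v)\ge J_{t-1}^*+\sum_{e\in\mathcal E_+}\tilde w_e\big(\xi_e-z_e(v)\big)^+ .\tag{7}
$$

Let $f$ be the flow of Theorem 1. It uses only forward links, so it is supported on $\mathcal E_+$. Moreover $0\le f_e\le\tilde w_e$ and $\langle g,v\rangle=\sum_ef_ez_e(v)$. Rounding changes this inner product by at most $n\gamma\le\eta c$. Adding $\langle\tilde g,v\rangle$ to (7), and using $(\xi-z)^++z\ge\xi$, we get
$$
J_t(v)\ge J_{t-1}^*+\sum_{e\in\mathcal E_+}f_e\xi_e-\eta c .\tag{8}
$$

Call a link *long* if $z_e(u)>\eta/n$. Since $W/N\le\eta c$, (6) gives
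$$
\sum_{e\in\mathcal E_+}f_e\xi_e\ge(1-\eta)\sum_{e\text{ long}}f_ez_e(u)-\eta c .\tag{9}
$$

For $\theta\in[0,1)$, the set $\Omega_\theta=\{i:u_i>\theta\}$ belongs to the evaluated chain. No flow enters it, so the flow leaving it is $g(\Omega_\theta)=F(\Omega_\theta)\ge\hat F$. If no $u_i$ lies in $(\theta,\theta+\eta/n]$, then every link leaving $\Omega_\theta$ is long. This condition fails on a set of $\theta$ of measure at most $\eta$. A long link $e$ leaves $\Omega_\theta$ for a set of $\theta$ of measure $z_e(u)$. Integrating over $\theta$ therefore gives
$$
\sum_{e\text{ long}}f_ez_e(u)\ge(1-\eta)\hat F .
$$
Combine this with (8) and (9), and minimize over $v$. ∎

We can now prove the main result.

**Theorem 4.** *Consider a relay network with independent inputs, conditionally independent outputs and given finite link capacities. Let $\alpha$ be admissible and $0<\varepsilon\le1$. Algorithm 1 returns a cut of value at most $(1+\varepsilon)C$ after evaluating*
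$$
O\big(\alpha\,\varepsilon^{-2}\log(n/\varepsilon)\big)
$$
*chains, each consisting of $n-1$ cuts. With high probability, its remaining work takes time $\alpha\,((m+n)/\varepsilon^3)^{1+o(1)}\log^2\beta$.*

*Proof.* Since $J_0^*\ge0$, Lemma 6 gives
$$
J_T^*\ge T\big((1-\eta)^2\hat F-2\eta C\big).
$$
Let $\Omega^*$ be a minimum cut with $w(\Omega^*)\le\alpha C$, and let $u^*\in\mathcal U$ be its indicator vector. By (1), every round has $\langle\tilde g,u^*\rangle\le(1+\eta)C$.

The sum $\sum_{\zeta\in\mathcal Z}(z-\zeta)^+$ is at most $K+2$ at $z=1$, and at most $1/N$ for $z\le0$. Rounding adds at most $m\gamma\le c$ to the total link capacity. Hence
$$
\Phi(u^*)\le(K+2)(\alpha C+c)+2W/N\le(2K+5)\alpha C\le\eta TC .
$$
Therefore $J_T^*\le J_T(u^*)\le T(1+2\eta)C$. Comparing the two bounds on $J_T^*$, and using $\eta\le1/8$, we obtain
$$
\hat F\le\frac{1+4\eta}{(1-\eta)^2}\,C\le(1+8\eta)C=(1+\varepsilon)C .
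$$
The number of chains is $T$, and the time bound follows from Lemma 5. ∎

**Corollary 1.** *For a network as in Theorem 4 whose in-degrees and out-degrees are at most $\Delta$, a cut of value at most $(1+\varepsilon)C$ can be found with $O(\Delta^2n\,\varepsilon^{-2}\log(n/\varepsilon))$ evaluations of $F$.*

*Proof.* By Lemma 1, $\alpha=2\Delta^2$ is admissible. ∎

**Corollary 2.** *Fix $0<\varepsilon\le1$ and positive constants $\Delta$, $\kappa$ and $R$. For Gaussian networks with independent $\mathcal{CN}(0,1)$ inputs, each of the following can be computed within a factor $1+\varepsilon$, with high probability, in*
$$
O(n^\omega\log n)+(m+n)^{1+o(1)}\log^2\beta
$$
*operations:*

1. *$C$, if all degrees are at most $\Delta$, for arbitrary gains;*
2. *$C$, if $\|H\|^2\le\kappa$, for arbitrary topology;*
3. *$\min\{C,R\}$, for arbitrary gains and topology.*

*Proof.* Use Theorem 4 with the chain evaluation of Lemma 3. In the first two cases, Lemmas 1 and 3 supply a constant admissible $\alpha$. In the third, run Algorithm 1 with $\alpha=(2^R-1)/(R\ln2)$ and return $\min\{\hat F,R\}$. If $C\le R$, this $\alpha$ is admissible by Lemma 3. If $C>R$, then $\hat F\ge C>R$ and the answer is exact. ∎

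**Corollary 3.** *Suppose that in a wireless erasure network each transmitted bit is received by at most $\nu$ nodes in expectation. With high probability, the capacity can be computed within a factor $1+\varepsilon$ in time $(1+\nu)((m+n)/\varepsilon^3)^{1+o(1)}\log^2\beta$.*

*Proof.* Combine Theorem 4 with Lemma 4. ∎
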